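\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\prefs}{\mathcal{P}}
\newcommand{\des}{\operatorname{des}}

\title{Flexible Consensus and Stable Social Choice:\\
A Short Proof and a Linear-Time Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A profile of strict preferences exhibits \emph{Flexible Consensus} around a
preference $\succ_0$ if a preference that is strictly closer to $\succ_0$ than
another, in inversion distance, is never less frequent. Nitzan, Nitzan and
Segal-Halevi proved that the top alternative of $\succ_0$ is then a weak
Condorcet winner and is among the winners of every scoring rule, and that
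$\succ_0$ is the majority relation when the number of voters is odd.

We derive all these conclusions from one short matching argument. It exchanges
only alternatives that are consecutive in $\succ_0$, and so dispenses with the
lemma on arbitrary exchanges on which the earlier proof rests. The same matching
shows that, to detect Flexible Consensus or level-1 consensus, it suffices to
test a single Borda ranking. This leads to a detection algorithm whose run-time
on a unit-cost random-access machine is linear in the size of the profile.

\medskip
\noindent JEL classification number: D71

\noindent\textbf{Keywords}: Flexible Consensus, Condorcet winner, scoring rules.
\end{abstract}

\section{Introduction}
Nitzan, Nitzan and Segal-Halevi \cite{NNS} introduced \emph{Flexible Consensus}
as a relaxation of the \emph{level-1 consensus} of Mahajne, Nitzan and Volij
\cite{MNV}. Their main result \cite[Theorems 2 and 3]{NNS} is that the relaxed
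property still makes social choice stable. Under Flexible Consensus around
$\succ_0$:
\begin{itemize}
\item The top alternative of $\succ_0$ is a weak Condorcet winner;
\item No scoring rule gives another alternative a higher score;
\item If the number of voters is odd, $\succ_0$ is the majority relation, and
there is Flexible Consensus around no other preference.
\end{itemize}
They also give algorithms for detecting both kinds of consensus
\cite[Theorems 1 and 4]{NNS}. This note addresses two questions:
\begin{enumerate}
\item How much must one know about the inversion distance to prove stability?
\item Does a simpler proof of stability also simplify detection?
\end{enumerate}

The stability proof in \cite{NNS}, which follows \cite{MNV}, rests on a
\emph{switch lemma}: exchanging any two alternatives that a preference ranks
contrary to $\succ_0$ brings it closer to $\succ_0$. The lemma is proved by
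considering the possible places of a third alternative in the two rankings
\cite[Appendix B]{NNS}. It is then applied in two separate arguments, one for
majorities and one for scores. The same property of the distance is used by
Caragiannis, Procaccia and Shah \cite{CPS} in their study of noisy votes, and
related conditions are classical in the statistics of rankings \cite{CFV}.

For the first question, we show that the switch lemma can be dropped. If two
alternatives are consecutive in $\succ_0$, exchanging them in $\succ_0$ reverses
one pair, so there are no cases to consider. The obstacle to using only such
exchanges is that majority victories cannot be chained, as the Condorcet paradox
shows. We get around it by comparing the \emph{margins} of the two alternatives
against a common opponent. Margins are numbers, so these comparisons do chain,
and a single argument handles margins and scores together (Lemma
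\ref{lem:main}).

Both ingredients have precedents. Monotonicity of margins is the familiar
condition of \emph{strong stochastic transitivity}; see, e.g., \cite{SBGW}.
Alternatives that are consecutive in the central ranking are compared in
\cite[Appendix C]{LVMFS} in order to rank expected positions in Mallows' model.
Our contribution is to combine the two into a proof of the entire stability
result.

For the second question, the equality case of our argument shows that only one
candidate for $\succ_0$ has to be tested: a ranking by Borda score, with ties
broken arbitrarily. (Estimating a central ranking by average positions is an old
idea \cite{FV}.) Our test needs neither the Mahonian numbers nor the
inversion-counting algorithm \cite{CP} used in \cite{NNS}. With $n$ voters and
$K$ alternatives it takes $O(nK)$ unit-cost steps. The experiments and
probability estimates of \cite{NNS} are not revisited. No outside result is used
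in the proofs below.

\section{Definitions}
There are $n\geq 1$ voters and a set $A$ of $K\geq 3$ alternatives. A
\emph{preference} is a strict total order on $A$, and $\prefs$ is the set of all
preferences. A \emph{profile} $\pi\in\prefs^n$ assigns a preference to each
voter. The \emph{frequency} $\mu(\succ)$ counts the voters who hold $\succ$. We
write $Best(\succ)$ for the top alternative of $\succ$.

\begin{definition}
The \emph{inversion distance} $d(\succ,\succ')$ counts the unordered pairs of
alternatives on which $\succ$ and $\succ'$ disagree.
\end{definition}
Renaming the alternatives in both preferences does not change this count.

The two notions of consensus come from \cite{NNS} and \cite{MNV}, respectively.
We state the first in contrapositive form.
\begin{definition}
A profile exhibits \emph{Flexible Consensus around $\succ_0$} if, for all
$\succ,\succ'\in\prefs$,
\[
d(\succ,\succ_0)<d(\succ',\succ_0)
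\quad\Longrightarrow\quad
\mu(\succ)\geq\mu(\succ').
\]
It exhibits \emph{level-1 consensus around $\succ_0$} if, in addition,
preferences equally distant from $\succ_0$ are equally frequent, and $\mu$ is
not constant on $\prefs$.
\end{definition}

\begin{definition}
The \emph{margin} $m(a,c)$ is the number of voters who prefer $a$ to $c$ minus
the number who prefer $c$ to $a$. In particular, $m(c,c)=0$. The \emph{majority
relation} is given by $aM_\pi c$ iff $m(a,c)\geq0$. We call $a$ a \emph{weak
Condorcet winner} if $aM_\pi c$ for all $c\neq a$.
\end{definition}

\begin{definition}
A \emph{scoring rule} is given by numbers $S_1\geq\cdots\geq S_K$. Each voter
awards $S_i$ points to her $i$-th alternative, and the \emph{score} $s(a)$ is
the total awarded to $a$. The \emph{Borda rule} has $S_i=K-i$.
\end{definition}

\section{Stability under Flexible Consensus}
Both stability properties are read off from the following lemma.

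\begin{lemma}
\label{lem:main}
Suppose that $\pi$ exhibits Flexible Consensus around $\succ_0$, and that
$a\succ_0 b$. Then, for every scoring rule and every $c\in A$,
\begin{equation}
\label{eq:main}
s(a)\geq s(b)
\qquad\text{and}\qquad
m(a,c)\geq m(b,c).
\end{equation}
\end{lemma}
\begin{proof}
For a fixed rule and a fixed $c$ these inequalities chain along $\succ_0$, so we
may assume that $a$ is directly above $b$ in $\succ_0$. Let
$w:\prefs\to\prefs$ exchange the names $a$ and $b$. Then $w(\succ_0)$ and
$\succ_0$ disagree only on $\{a,b\}$. So whenever $b\succ a$,
\[
d(w(\succ),\succ_0)=d(\succ,w(\succ_0))=d(\succ,\succ_0)-1,
\]
and therefore $\mu(w(\succ))\geq\mu(\succ)$. As $w$ is one-to-one, each voter
whose preference $\succ$ has $b\succ a$ can be given a partner of her own whose
preference is $w(\succ)$.

Each couple is symmetric in $a$ and $b$, so it contributes equally to the two
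sides of each inequality in \eqref{eq:main}. (If $c\in\{a,b\}$, it contributes
$0$ to both margins.) Each unmatched voter prefers $a$ to $b$, so she
contributes at least as much to the left side as to the right.
\end{proof}

\subsection{First stability property: the majority relation}

\begin{theorem}[{\cite[Theorem 2]{NNS}}]
\label{thm:condorcet}
If $\pi$ exhibits Flexible Consensus around $\succ_0$, then $Best(\succ_0)$ is a
weak Condorcet winner. If also $n$ is odd, then $M_\pi$ and $\succ_0$ agree on
all pairs of distinct alternatives, and $\pi$ exhibits Flexible Consensus around
no other preference.
\end{theorem}
\begin{proof}
If $a\succ_0 b$, then $m(a,b)\geq m(b,b)=0$ by Lemma \ref{lem:main}. This gives
the first claim. If $n$ is odd then so is $m(a,b)$, and hence
$m(a,b)>0>m(b,a)$. Thus $\succ_0$ agrees with $M_\pi$, which depends on $\pi$
alone.
\end{proof}

\subsection{Second stability property: scoring rules}

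\begin{theorem}[{\cite[Theorem 3]{NNS}}]
\label{thm:scoring}
If $\pi$ exhibits Flexible Consensus around $\succ_0$, then $Best(\succ_0)$ has
maximum score under every scoring rule.
\end{theorem}
\begin{proof}
Take $a=Best(\succ_0)$ in Lemma \ref{lem:main}.
\end{proof}

The proof of the main result is now complete.

An example shows that the switch lemma is not implicit in this proof. We used
the hypothesis only to match voters for pairs that are consecutive in $\succ_0$.
Let $\succ_0$ be $abc$, and take three voters with preferences $abc$, $acb$ and
$bca$. For the pair $\{a,b\}$, match $bca$ with $acb$; for the pair $\{b,c\}$,
match $acb$ with $abc$. Our argument thus yields \eqref{eq:main} for this
profile, although it lacks Flexible Consensus around $abc$. The pairing of
\cite{NNS} for $\{a,c\}$ is unavailable here, since it needs a voter with
preference $bac$.

\section{Algorithm for Detecting Flexible and Level-1 Consensus}
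We turn to the problem of finding $\succ_0$ when it exists. The alternatives are
numbered $1,\ldots,K$, each preference is given as a list, and time is measured
on a unit-cost random-access machine with words of $O(\log(nK))$ bits.

\begin{theorem}
\label{thm:algorithm}
For each of the two kinds of consensus, Algorithm \ref{alg:detect} decides
whether $\pi$ exhibits it around some preference, and if so finds such a
preference, in time $O(nK)$. If the distinct preferences in $\pi$ are supplied
with their frequencies, the time is $O(n'K)$, where $n'=\min(K!,n)$.
\end{theorem}

The algorithms of \cite[Theorems 1 and 4]{NNS}, which differ from ours, solve
the same problems with the bound $O(n'^2K\sqrt{\log K}+n'^2\log n')$. For $n>K!$
that bound does not depend on $n$, and should be compared with our second one.

We prove Theorem \ref{thm:algorithm} in three steps: choosing a candidate,
testing it, and bounding the run-time. A \emph{Borda order} is any preference
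that lists the alternatives by non-increasing Borda score.

\begin{lemma}
\label{lem:borda}
If $\pi$ exhibits Flexible Consensus around some preference, then the
preferences around which it does so are exactly the Borda orders. The same holds
for level-1 consensus.
\end{lemma}
\begin{proof}
Suppose there is consensus of either kind around $\succ_0$. By Lemma
\ref{lem:main}, $\succ_0$ is a Borda order. Let $a$ be directly above $b$ in
$\succ_0$, with the same Borda score. In the proof of Lemma \ref{lem:main}, an
unmatched voter gives $a$ strictly more Borda points than $b$. So all voters are
matched, and exchanging the names $a$ and $b$ preserves $\mu$.

Each class of tied alternatives is an interval of $\succ_0$, so these exchanges
generate all permutations within the classes. Hence every Borda order arises
from $\succ_0$ by a renaming that preserves $\mu$. A renaming also preserves
$d$, and both kinds of consensus are defined by $\mu$ and $d$ alone.
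\end{proof}

Now fix a Borda order $\succ_0$. Call a preference \emph{present} if its
frequency is positive. Let $L_j$ be the set of all preferences at distance $j$
from $\succ_0$, let $V_j$ be the set of present ones among them, and let $D$ be
the largest $j$ with $V_j\neq\emptyset$. Flexible Consensus around $\succ_0$ is
equivalent to
\begin{equation}
\label{eq:levels}
V_j=L_j
\quad\text{and}\quad
\min_{V_j}\mu\geq\max_{V_{j+1}}\mu
\qquad\text{for all } 0\leq j<D.
\end{equation}
Indeed, under Flexible Consensus a preference that is closer than a present one
is present, and the inequalities are instances of the definition. Conversely, a
comparison in which the farther preference is absent holds trivially, and every
other comparison follows by chaining \eqref{eq:levels}. Level-1 consensus
requires in addition that $V_D=L_D$, that $\mu$ be constant on each $V_j$, and
that $\succ_0$ be more frequent than its reverse (these two have the largest and
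smallest frequencies).

It remains to find the sets $V_j$ and to check whether $V_j=L_j$. A
\emph{descent} of $\succ$ is a pair that is consecutive in $\succ$ and ranked
contrary to $\succ_0$. Let $\des(\succ)$ be the number of descents; it is zero
only for $\succ_0$. Exchanging a consecutive pair of $\succ$ lowers the distance
from $\succ_0$ by one if the pair is a descent, and raises it by one otherwise.

The \emph{parent} of a preference other than $\succ_0$ is obtained by exchanging
its first descent. If some present preference has an absent parent, there is no
consensus around $\succ_0$. Otherwise the present preferences form a tree with
root $\succ_0$, and $V_j$ is the set of nodes at depth $j$. In particular,
$V_0=L_0$.

For $1\leq j\leq D$, consider the equation
\begin{equation}
\sum_{\succ\in V_{j-1}}\bigl(K-1-\des(\succ)\bigr)
=\sum_{\succ\in V_j}\des(\succ).
\tag{$E_j$}
\end{equation}
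It holds with $L$ in place of $V$, because both sides then count the pairs in
$L_{j-1}\times L_j$ that differ by exchanging a consecutive pair. Moreover,
$\des$ is positive on $L_j$. So if $V_{j-1}=L_{j-1}$, then $(E_j)$ holds exactly
when $V_j=L_j$. By induction, for each $t\leq D$, we have $V_j=L_j$ for all
$j\leq t$ iff $(E_j)$ holds for all $1\leq j\leq t$. Together with Lemma
\ref{lem:borda}, this proves that Algorithm \ref{alg:detect} is correct.

\begin{algorithm}[t]
\caption{Detection of both kinds of consensus}
\label{alg:detect}
INPUT: A profile $\pi$.

OUTPUT: The kinds of consensus that $\pi$ exhibits, with a preference around
which they hold.

ALGORITHM:
\begin{enumerate}
\item Compute the frequencies and a Borda order $\succ_0$.
\item If some present preference has an absent parent, return ``no consensus''.
Otherwise, read $V_0,\ldots,V_D$ off the tree.
\item If $\min_{V_j}\mu<\max_{V_{j+1}}\mu$ for some $0\leq j<D$, or $(E_j)$
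fails for some $1\leq j<D$, return ``no consensus''.
\item Report Flexible Consensus around $\succ_0$.
\item Report level-1 consensus around $\succ_0$ as well if all of the following
hold: $D=0$ or $(E_D)$ is true; $\mu$ is constant on each $V_j$; and $\succ_0$
is more frequent than its reverse.
\end{enumerate}
\end{algorithm}

\begin{lemma}
Algorithm \ref{alg:detect} can be implemented within the bounds of Theorem
\ref{thm:algorithm}.
\end{lemma}
\begin{proof}
Any $t$ preferences can be grouped into classes of equal ones in time $O(tK)$ by
the usual bucket method. Start with one group, and for $i=1,\ldots,K$ split each
group according to the $i$-th entry of its lists. One array of $K$ buckets is
reused, and only the buckets just filled are visited and emptied. Applied to the
voters, this gives the frequencies in time $O(nK)$.

At most $n'$ preferences are present, so the Borda scores take time $O(n'K)$.
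They are $K$ integers between $0$ and $nK$. We sort them by buckets in time
$O(nK)$ if $n\leq K!$, and by insertion in time $O(K^2)$ otherwise; either way
the time is $O(n'K)$. The descents and the parent of a preference take time
$O(K)$. Grouping the present preferences together with their parents and the
reverse of $\succ_0$ performs all the look-ups in time $O(n'K)$. One traversal
of the tree then gives the sets $V_j$ and their sums, minima and maxima in time
$O(n')$.
\end{proof}

\section{Conclusion}
Under Flexible Consensus around $\succ_0$, any two alternatives that are
consecutive in $\succ_0$ split the electorate into couples who treat them
symmetrically and unmatched voters who rank them as $\succ_0$ does. This one
observation yields both stability properties. Its equality case identifies all
the preferences around which the consensus holds, and so reduces detection to
the test of a single candidate.

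\appendix
\section{Majority ties}
For even $n$, \cite[Lemma 3(3)]{NNS} supplements the stability result as
follows. If there is Flexible Consensus around $\succ_0$, and $yM_\pi x$
although $x\succ_0 y$, then there is also Flexible Consensus around a preference
that ranks $y$ above $x$. This, too, needs no switch lemma.

\begin{proof}
Let $a$ be directly above $b$ in the interval of $\succ_0$ that runs from $x$ to
$y$. By Lemma \ref{lem:main} and the antisymmetry of margins,
\[
m(a,b)\leq m(x,b)\leq m(x,y)\leq 0.
\]
But $m(a,b)$ is the number of unmatched voters for the pair $\{a,b\}$. So there
are none, and $a$ and $b$ have equal Borda scores. Hence so do $x$ and $y$, and
some Borda order ranks $y$ above $x$. Now apply Lemma \ref{lem:borda}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{CPS}
I.~Caragiannis, A.~D. Procaccia and N.~Shah (2016).
When do noisy votes reveal the truth?
\emph{ACM Transactions on Economics and Computation} 4(3).

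\bibitem{CP}
T.~M. Chan and M.~P\u{a}tra\c{s}cu (2010).
Counting inversions, offline orthogonal range counting, and related problems.
\emph{Proceedings of SODA 2010}, 161--173.

\bibitem{CFV}
D.~E. Critchlow, M.~A. Fligner and J.~S. Verducci (1991).
Probability models on rankings.
\emph{Journal of Mathematical Psychology} 35, 294--318.

\bibitem{FV}
M.~A. Fligner and J.~S. Verducci (1988).
Multistage ranking models.
\emph{Journal of the American Statistical Association} 83, 892--901.

\bibitem{LVMFS}
Q.~Liu, V.~Vitelli, C.~Mannino, A.~Frigessi and I.~Scheel (2022).
Pseudo-Mallows for efficient probabilistic preference learning.
arXiv:2205.13911.

\bibitem{MNV}
M.~Mahajne, S.~Nitzan and O.~Volij (2015).
Level $r$ consensus and stable social choice.
\emph{Social Choice and Welfare} 45(4), 805--817.

\bibitem{NNS}
M.~Nitzan, S.~Nitzan and E.~Segal-Halevi (2017).
Flexible level-1 consensus ensuring stable social choice: analysis and
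algorithms. arXiv:1704.06037.

\bibitem{SBGW}
N.~B. Shah, S.~Balakrishnan, A.~Guntuboyina and M.~J. Wainwright (2015).
Stochastically transitive models for pairwise comparisons: statistical and
computational issues. arXiv:1510.05610.

\end{thebibliography}
\end{document}
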